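# THE ACCURACY OF SEMIDEFINITE RELAXATIONS FOR NUGENT TYPE QUADRATIC ASSIGNMENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quadratic assignment problem (QAP) of Nugent type places $n=ab$ facilities on an $a\times b$ grid, $a\ge b$, so as to minimize a sum of nonnegative flows times Manhattan distances. We determine the worst-case accuracy of semidefinite programming (SDP) bounds on this class.

For the strongest relaxation of Zhao, Karisch, Rendl and Wolkowicz, the largest ratio of optimum to bound is $\Theta(\sqrt a)$, which is $\Theta(n^{1/4})$ on a square grid. The triangle inequalities of (0,1)-quadratic programming do not change this order.

We then consider all SDP relaxations whose feasible set is independent of the flows. On a square grid, the least size of a relaxation with relative gap at most $\varepsilon$ on every instance is $(1/\varepsilon)^{\Theta(n)}$. This holds for $1/n\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is an absolute constant. Thus such relaxations leave a constant gap if their size is subexponential, and have size $n^{\Omega(n)}$ if they are exact.

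**Keywords:** Quadratic assignment problem, Nugent problems, semidefinite programming relaxations, integrality gap, extended formulations.

## 1 INTRODUCTION

Lower bounds for QAP are traditionally compared on the Nugent problems, and on the published instances the semidefinite bounds come within a few percent of the optimum. We study what can be guaranteed on the whole class, and how large a relaxation must be to guarantee more.

### 1.1 Nugent Type Problems

The locations are the points $(x,y)$ of $\{0,\dots,a-1\}\times\{0,\dots,b-1\}$, where $a\ge b\ge1$, $a\ge2$ and $n=ab$. Their Manhattan distances are $B_{jl}=\operatorname{dist}(j,l)$. A *flow matrix* $A$ is symmetric and nonnegative with zero diagonal. If $X$ is the matrix of a permutation $\pi$, we put

$$\operatorname{cost}_A(\pi):=\operatorname{trace}AXBX^T=\sum_{i,k}A_{ik}\operatorname{dist}(\pi(i),\pi(k)),\qquad \mu^*(A):=\min_\pi\operatorname{cost}_A(\pi).$$

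There is no linear term. The class is modeled on the test problems of Nugent, Vollmann and Ruml [18]. It is also known as two-dimensional arrangement, and it can be approximated within a factor $O(\log n)$ in polynomial time, see [7, 8, 20].

### 1.2 Semidefinite Relaxations

Zhao, Karisch, Rendl and Wolkowicz [23] lifted QAP to matrices of order $n^2+1$, projected onto the minimal face, and added gangster and nonnegativity constraints. The resulting bound $\mu_{R3}$ dominates the linear programming bound of Adams and Johnson [1]. Semidefinite bounds are still used in current exact solvers, e.g. [13].

Gutekunst and Williamson [12] showed that SDP bounds of this kind have unbounded ratio on traveling salesman instances. Their examples use specially chosen distances. We know of no worst-case analysis for grid distances.

Much recent work concerns relaxations of arbitrary design. Aurora and Tiwary [4] give $2^{\Omega(n)}$ lower bounds for linear formulations of the QAP polytope and of several of its relaxations. For semidefinite formulations, Lee, Raghavendra and Steurer [15] proved superpolynomial bounds for cut and constraint satisfaction problems. Exponential or nearly exponential bounds for various problems appear in [14, 19, 24]. Under the exponential time hypothesis, subgraph isomorphism, and hence general QAP, needs time $n^{\Omega(n)}$ [6]. None of these results addresses the case where $B$ is a fixed grid metric and only the flows vary.

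### 1.3 Goals

It is asked in [23] whether SDP can solve the Nugent problems, and whether further inequalities or branching close the gap. We take up worst-case versions of these questions.

1. How far below the optimum can $\mu_{R3}$ lie on a Nugent type problem?
2. How much do triangle inequalities and branching help?
3. How large must any SDP relaxation be to guarantee a prescribed relative gap?

### 1.4 Main Results

The largest value of $\mu^*/\mu_{R3}$ on the $a\times b$ grid is $\Theta(\sqrt a)$ (Theorem 2.1). For the Adams–Johnson bound it is $\Theta(a)$. So the semidefinite constraint reduces the worst-case ratio to its square root. The bad instances have (0,1) flows of degree at most three. They remain bad after all triangle inequalities are added and up to $n/a$ facilities are fixed (Theorem 2.2).

The third question is answered for square grids in Theorem 3.1. Among SDP relaxations whose feasible set is independent of $A$, the least size that guarantees relative gap $\varepsilon$ is

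$$(1/\varepsilon)^{\Theta(n)}\qquad(1/n\le\varepsilon\le\varepsilon_0).$$

The upper bound is attained by a linear program. The lower bound needs no complexity assumption. All results are asymptotic and make no claim about the particular instances of [18].

### 1.5 Outline

Section 2 treats $\mu_{R3}$. Section 3 defines general relaxations and constructs one with gap $\varepsilon$. The matching lower bound is proved in Section 4. An appendix lists the notation.

### 1.6 Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. For a statement $\mathcal E$, the symbol $[\mathcal E]$ is 1 if it holds and 0 otherwise. For an integer $q$ we write $[q]=\{1,\dots,q\}$.

A matrix $Y$ is feasible for the relaxation $(QAP_{R3})$ of [23] exactly when it is the Gram matrix of a unit vector $v_0$ and vectors $v_{ij}$ (facility $i$, location $j$) with

$$\sum_jv_{ij}=\sum_iv_{ij}=v_0,\qquad Y_{ij,kl}:=\langle v_{ij},v_{kl}\rangle\ge0,\qquad Y_{ij,il}=Y_{ij,kj}=0\quad(l\ne j,\ k\ne i).\tag{1.1}$$

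The sums describe the minimal face, and the zeros are the gangster constraints. The other constraints are then redundant [23, Section 4.2]. Put

$$X_{ij}:=\langle v_0,v_{ij}\rangle=\|v_{ij}\|^2,\qquad d(i,k):=\sum_{j,l}B_{jl}Y_{ij,kl}.$$

Then $\mu_{R3}(A)$ is the minimum of $\sum_{i,k}A_{ik}d(i,k)$. For $i\ne k$, the numbers $Y_{ij,kl}$ form a probability distribution on pairs of distinct locations. Hence $1\le d(i,k)\le2a$.

The *triangle inequalities* are, for distinct facility–location pairs $\alpha,\beta,\gamma$,

$$Y_{\alpha\beta}+Y_{\alpha\gamma}\le X_\alpha+Y_{\beta\gamma},\qquad X_\alpha+X_\beta+X_\gamma\le1+Y_{\alpha\beta}+Y_{\alpha\gamma}+Y_{\beta\gamma}.\tag{1.2}$$

A graph has *expansion* $h$ if at least $h|W|$ edges leave each set $W$ of at most half the vertices. Cubic graphs with expansion $1/12$ exist on $6\cdot2^t$ vertices for every $t\ge0$: take the Ramanujan 2-lifts of $K_{3,3}$ from [16]. For every large $n$ there is a 4-regular graph on $n$ vertices with expansion $c$ [5]. Summing over level sets shows that a function $x$ on the vertices, with median $x^*$, satisfies

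$$\sum_u|x(u)-x^*|\le\frac1h\sum_{\text{edges }uu'}|x(u)-x(u')|.\tag{1.3}$$

A column of the grid holds $b$ locations. So among $m\ge4b$ distinct locations at least half have $|x-x^*|\ge m/(8b)$, and

$$\sum|x-x^*|\ge\frac{m^2}{16b}.\tag{1.4}$$

## 2 QUALITY of the STANDARD RELAXATION

**Theorem 2.1** *On every $a\times b$ grid,*

$$c\sqrt a\le\sup_{A\ne0}\frac{\mu^*(A)}{\mu_{R3}(A)}\le C\sqrt a .$$

*The same holds when (1.2) is added to the relaxation.*

We prove the upper bound in Section 2.1 and the lower bound in Section 2.2.

### 2.1 Rounding

We sort the facilities using random hyperplanes, as in [9], and place them along a space-filling curve. Such curves are a standard tool for arrangement problems [20].

**Lemma 2.1** *The locations have an ordering $j_1,\dots,j_n$ with $\operatorname{dist}(j_s,j_t)\le\rho(|s-t|)$, where $\rho(z):=C(\sqrt z+z/b)$.*

**Proof.** The Hilbert curve maps $[0,1]$ onto the unit square. It preserves measure, is Hölder continuous with exponent $1/2$, and joins the two bottom corners [21].

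Cut $[0,a]\times[0,b]$ into $\lfloor a/b\rfloor$ congruent rectangles of width between $b$ and $2b$. Traverse each by a scaled Hilbert curve, in time equal to its area. This gives a measure preserving curve on $[0,n]$ that moves at most $C(\sqrt z+z/b)$ in time $z$.

The times that the $n$ unit intervals spend in the $n$ unit cells form a doubly stochastic matrix. By Birkhoff's theorem, the intervals can be matched to cells that they visit. This matching is the required ordering. □

**Proposition 2.1** *For every feasible $Y$ there is a random permutation $\pi$ with*

$$\mathbb E\operatorname{dist}(\pi(i),\pi(k))\le C\sqrt{a\,d(i,k)}\qquad(i\ne k).$$

**Proof.** For an integer $s\ge1$, let $K_s(j,l)$ be the probability that $j$ and $l$ share a tile in a randomly shifted tiling by $s\times s$ squares. Then $K_s\succeq0$ and $1-B_{jl}/s\le K_s(j,l)\le1$. The row sums of $K_s$ are at most $\omega(s):=s\min(s,b)$. Define

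$$\kappa_s(i,k):=\sum_{j,l}K_s(j,l)Y_{ij,kl}.$$

If $K_s$ is the Gram matrix of vectors $g_j$, then $\kappa_s$ is the Gram matrix of the unit vectors $\sum_jv_{ij}\otimes g_j$. By (1.1),

$$\kappa_s\ge0,\qquad1-\kappa_s(i,k)\le d(i,k)/s,\qquad\sum_k\kappa_s(i,k)\le\omega(s).\tag{2.1}$$

Let $2^{T-1}<a\le2^T$. For $t=0,\dots,T$, cut the unit vectors belonging to $s=2^t$ by $4(T-t)$ random hyperplanes. All hyperplanes are independent. Let $N_t$ be the number of facilities with the same signs as $i$ at level $t$.

By (2.1), at most $2\omega(s)$ facilities $k$ have $\kappa_s(i,k)\ge1/2$. Each other facility has the signs of $i$ with probability at most $(2/3)^{4(T-t)}\le4^{t-T}$. Since $n4^{t-T}\le\omega(2^t)$, we get $\mathbb EN_t\le3\omega(2^t)$. By concavity, $\mathbb E\rho(N_t)\le C2^t$.

One hyperplane separates two vectors at angle $\theta$ with probability $\theta/\pi\le\sqrt{1-\cos\theta}$. Thus level $t$ separates $i$ from $k$ with probability at most $4(T-t)\sqrt{d(i,k)/2^t}$.

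Sort the facilities lexicographically by their signs, highest level first, and place them in the order of Lemma 2.1. If $t$ is the highest level separating $i$ from $k$, their ranks differ by at most $N_{t+1}$. If no level separates them, their ranks differ by at most $N_0$. Since the levels are independent,

$$\mathbb E\operatorname{dist}(\pi(i),\pi(k))\le C+C\sum_{t<T}(T-t)\sqrt{2^td(i,k)}\le C\sqrt{a\,d(i,k)}.\qquad\square$$

As $d(i,k)\ge1$, we have $\sqrt{d(i,k)}\le d(i,k)$. The upper bound in Theorem 2.1 follows.

### 2.2 Subdivided Expanders

For a partial assignment $P$, let $\mu_P(A)$ be the bound obtained from (1.1), (1.2) and the conditions $v_{ij}=v_0$ for $(i,j)\in P$.

**Theorem 2.2** *Let $a$ be sufficiently large, and let $\ell$ be an integer with $2\le\ell\le\sqrt a$. There is a graph of maximum degree three on the $n$ facilities whose adjacency matrix $A$ satisfies*

$$\mu_P(A)\le\frac C\ell\,\mu^*(A)$$

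*for every partial assignment $P$ of at most $n/\ell^2$ facilities.*

The proof glues local layouts by functions whose squares sum to one, as in the IMS localization formula of spectral theory. The relaxation then pays for long edges at rate $\ell^{-2}$, whereas a permutation pays at rate $\ell^{-1}$.

**Proof.** *The instance.* Take a cubic graph $H$ with expansion $1/12$ and $\nu$ vertices, where $n/192<\nu\ell\le n/96$. Replace every edge by a path of $\ell$ edges. The resulting graph $G$ has $m$ vertices, with $\nu\ell\le m\le3\nu\ell/2$. The other $n-m$ facilities are isolated.

*The optimum.* Fix a permutation. Let $Z$ be the total length of the edges of $G$, let $x(i)$ be the column of $i$, and let $x^*$ be the median of $x$ on the vertices of $H$. By (1.3), $\sum_{u\in H}|x(u)-x^*|\le12Z$.

The distance from an inner vertex of a path to an end is at most the total length of that path. Hence $\sum_{i\in G}|x(i)-x^*|\le37\ell Z$. Now (1.4) gives

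$$\mu^*(A)\ge c\,an/\ell.\tag{2.2}$$

*Local layouts.* Let $i$ lie on the path from $u$ to $u'$, at distance $s$ from $u$. Put

$$\varphi_u(i)=\cos\frac{\pi s}{2\ell},\qquad\varphi_{u'}(i)=\sin\frac{\pi s}{2\ell},$$

and let the functions $\varphi$ of all other vertices of $H$ vanish at $i$. Then $1\le\sum_u\varphi_u(i)\le\sqrt2$. Define $\theta_i\in[0,\pi/2]$ by $\cos\theta_i\sum_u\varphi_u(i)=1/2$, and set

$$p_u(i,k):=\cos(\theta_i-\theta_k)\varphi_u(i)\varphi_u(k),\qquad\kappa:=\sum_up_u,\qquad N:=4\nu,\qquad L:=3\ell.$$

Each $p_u$ is nonnegative and positive semidefinite, and $\kappa$ has unit diagonal. Along an edge of $G$ the angle $\theta$ changes by $O(1/\ell)$, so

$$1-\kappa(i,k)\le C/\ell^2\qquad(ik\in G).\tag{2.3}$$

The vectors $g_u=(\varphi_u(i)\cos\theta_i)_i$ sum to half the vector of ones. With $E$ the matrix of ones, the Cauchy–Schwarz inequality gives

$$\kappa\succeq\sum_ug_ug_u^T\succeq E/N.\tag{2.4}$$

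The support of $\varphi_u$ consists of $u$ and three arms. Define $f_u$, with values in $\mathbb Z_L$, by $f_u(u)=0$ and by $f_u=3s-r$ at distance $s$ on arm $r\in\{0,1,2\}$. Extend it arbitrarily. On the support, $f_u$ is injective and changes by at most 3 along each edge.

*Vectors for the vertices of $G$.* Put $v_{ij}=v_0$ for $(i,j)\in P$, and $v_{ij}=0$ for all other pairs that involve a fixed facility or location. From now on we consider only free facilities and locations.

List the free locations along a Hamiltonian path of the grid. Split the first $n':=4NL\le n/2$ of them into $N$ consecutive runs, each consisting of $L$ consecutive groups of four. Write these locations as $j=(\gamma,z,h)\in[N]\times\mathbb Z_L\times[4]$. The vertices of $G$ get $v_{ij}=0$ at all other locations.

Put $X_{ij}=1/n'$ and $Y_{ij,il}=[j=l]/n'$. For $i\ne k$ and $l=(\gamma',z',h')$, put

$$Y_{ij,kl}=\frac{[\gamma=\gamma']}{16NL}\sum_up_u(i,k)\,[z-f_u(i)=z'-f_u(k)]+\frac{[\gamma\ne\gamma']\,(1-\kappa(i,k))}{16N(N-1)L^2}.\tag{2.5}$$

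These entries are nonnegative. They vanish for $j=l$, by the injectivity of $f_u$. For all $i,k$, including $i=k$,

$$\begin{aligned}Y_{ij,kl}-\frac1{n'^2}={}&\frac{[\gamma=\gamma']}{16NL}\sum_up_u(i,k)\Big([z-f_u(i)=z'-f_u(k)]-\frac1L\Big)\\&+\frac{(\kappa(i,k)-\frac1N)([\gamma=\gamma']-\frac1N)}{16(N-1)L^2}+\frac{[i=k,\gamma=\gamma',z=z']\,([h=h']-\frac14)}{4NL}.\end{aligned}$$

All three terms are positive semidefinite, by (2.4) and the Schur product theorem. So there are vectors $v_{ij}$ with these inner products and with $\langle v_0,v_{ij}\rangle=1/n'$. The vector $\sum_jv_{ij}$ has norm one and inner product one with $v_0$, so it equals $v_0$.

We also have

$$\sum_{k\in G}Y_{ij,kl}\le X_{ij}/2\qquad(l\ne j).\tag{2.6}$$

Indeed, if $\gamma=\gamma'$, each $u$ contributes for at most one $k$, and the sum is at most $\sqrt2/(4n')$. Otherwise it is at most $m/(16N(N-1)L^2)\le1/(24n')$.

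*Vectors for the isolated facilities.* Let $n_0\ge4$ be the number of free isolated facilities. For each free location put

$$w_j:=v_0-\sum_{i\in G}v_{ij},\qquad o_j:=\sum_{i\in G}X_{ij}\le\frac1{32},$$

and let $U$ be the Gram matrix of the $w_j$. Then

$$U_{jj}=\langle v_0,w_j\rangle=1-o_j,\qquad U_{jl}\ge1-o_j-o_l\ge0,\qquad\sum_jw_j=n_0v_0.$$

By (2.6), $0\le\langle v_{ij},w_l\rangle\le X_{ij}$, and this product vanishes for $l=j$.

Let $U_0$ be the diagonal part of $U$. The matrix $M:=n_0U_0-U$ has zero row sums and nonpositive off-diagonal entries, so $M\succeq0$. For isolated $i$ define $v_{ij}:=w_j/n_0+w'_{ij}$. Here the $w'_{ij}$ are orthogonal to all earlier vectors and satisfy

$$\langle w'_{ij},w'_{kl}\rangle=\frac{([i=k]-1/n_0)\,M_{jl}}{n_0(n_0-1)}.$$

They sum to zero over $i$ and over $j$, so the sums in (1.1) are correct. For isolated $i\ne k$ we compute

$$Y_{ij,il}=\frac{(U_0)_{jl}}{n_0},\qquad Y_{ij,kl}=\frac{(U-U_0)_{jl}}{n_0(n_0-1)}.$$

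Thus all of (1.1) holds.

*Triangle inequalities.* These formulas and (2.6) give $X_\alpha\le1/3$ and $Y_{\alpha\beta}\le X_\alpha/2$ for distinct free pairs $\alpha,\beta$. This implies (1.2) for free pairs. If one of the three vectors is $0$ or $v_0$, then (1.2) reduces to inequalities of the forms $0\le Y_{\alpha\beta}\le X_\alpha$ and $X_\alpha+X_\beta\le1+Y_{\alpha\beta}$. These follow from (1.1).

*The value.* Let $ik$ be an edge with two free ends. Formula (2.5) is a mixture of distributions on pairs of locations. In the component of weight $p_u(i,k)$, the run $\gamma$ and the group $z$ are uniform, and $z'-z$ is a fixed residue of absolute value at most 3.

A given step of the Hamiltonian path inside that run lies between the two locations for at most seven values of $z$, counting wraparound. So the expected distance in this component is at most $7n/(NL)\le112$. The remaining component has weight $1-\kappa(i,k)$. By (2.3),

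$$d(i,k)\le112+Ca/\ell^2\le Ca/\ell^2 .$$

At most $3n/\ell^2$ edges have a fixed end, and each has $d(i,k)\le2a$. Therefore $\mu_P(A)\le Can/\ell^2$. Comparison with (2.2) completes the proof. □

Taking $P=\emptyset$ and $\ell=\lfloor\sqrt a\rfloor$ gives the lower bound in Theorem 2.1. For bounded $a$ that bound is trivial.

### 2.3 Branching and Inequality Constraints

Consider a branch and bound method that selects, by any rule, a free facility or location, and creates one child for each way of assigning it. Suppose that it discards a node $P$ only if $\mu_P\ge\mu^*/\alpha$. The case $\alpha=1$ is exact solution.

**Corollary 2.1** *For $1\le\alpha\le c\sqrt a$ there is a Nugent type instance on which every such method visits at least $n^{cn/\alpha^2}$ nodes.*

**Proof.** Apply Theorem 2.2 with $\ell=\lfloor C\alpha\rfloor+1$. No node of depth at most $n/\ell^2$ is discarded, and each such node has at least $n/2$ children. □

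A different family of cuts does improve the order of the ratio. The following is the known spreading metric argument [7, 8, 20], in our notation.

**Proposition 2.2** *If the $O(n^3)$ inequalities $d(i,k)\le d(i,h)+d(h,k)$ are added to (1.1), the ratio is $O(\log n)$.*

**Proof.** Now $d$ is a metric. By [8] there is a random ultrametric $d'\ge d$ with $\mathbb Ed'\le C\log n\cdot d$. Order the facilities so that all $d'$-balls are intervals, and place them by Lemma 2.1.

Put $s=\lceil2d'(i,k)\rceil$. Every $h$ between $i$ and $k$ has $\kappa_s(i,h)\ge1/2$. By (2.1) there are at most $2\omega(s)$ such $h$. Thus $\operatorname{dist}(\pi(i),\pi(k))\le Cd'(i,k)$. □

### 2.4 A Comparison with the Linear Relaxation

The Adams–Johnson relaxation keeps the linear constraints on $Y$ and drops semidefiniteness [23, Section 4.4]. Its ratio is at most $2a$, since $d(i,k)\ge1$.

The familiar fractional isomorphism between regular graphs shows that this order is attained. Let $G$ be a 4-regular expander on the facilities. Let $G'$ join locations that are cyclically one or two steps apart on a Hamiltonian path. Put

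$$Y_{ij,kl}=\begin{cases}1/n&\text{if }i=k,\ j=l,\\1/(4n)&\text{if }ik\in G,\ jl\in G',\\1/(n(n-5))&\text{if }i\ne k,\ j\ne l,\ ik\notin G,\ jl\notin G',\\0&\text{otherwise.}\end{cases}$$

This point is feasible. For the flows of $G$ its value is $O(n)$, because the edges of $G'$ have bounded average length. By (1.3) and (1.4), $\mu^*\ge can$ for large $a$.

## 3 TIGHTENING THE RELAXATION

From now on the grid is square, so $n=a^2$.

### 3.1 General Relaxations

A *relaxation of size $r$* consists of three things:

- an affine space $\mathcal L$ of symmetric $r\times r$ matrices;
- a point $Y_\pi\in\mathcal L$ with $Y_\pi\succeq0$ for every permutation $\pi$;
- for every flow matrix $A$, an affine function $L_A$ with $L_A(Y_\pi)=\operatorname{cost}_A(\pi)$ for all $\pi$.

The space $\mathcal L$ and the points $Y_\pi$ may depend on the grid, but not on $A$. The bound is

$$\mu(A):=\inf\{L_A(Y):Y\in\mathcal L,\ Y\succeq0\}.$$

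The relaxation has *gap at most $\varepsilon$* if $\mu(A)\ge(1-\varepsilon)\mu^*(A)$ for all $A$.

This is the model of [15]. A linear inequality counts as a diagonal block of order one. For example, $(QAP_{R3})$ has size $O(n^4)$. Cutting plane methods are covered by including the whole family from which the cuts are drawn.

**Theorem 3.1** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Let $r(n,\varepsilon)$ be the least size of a relaxation with gap at most $\varepsilon$ on the square grid with $n$ locations. If $1/n\le\varepsilon\le\varepsilon_0$, then*

$$(1/\varepsilon)^{cn}\le r(n,\varepsilon)\le(1/\varepsilon)^{Cn}.$$

*The upper bound is attained by a linear program.*

Listing all permutations gives an exact relaxation of size $n!$. Hence $r(n,\varepsilon)=n^{\Theta(n)}$ for large $n$ and all $0\le\varepsilon\le1/n$.

### 3.2 A Linear Relaxation with Gap $\varepsilon$

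We combine the shifted quadtree of Arora [3] with the usual passage from dynamic programming to linear programming [17]. Small cells hold few facilities, so they can afford a finer relative resolution.

**Proof of the upper bound.** Let $2a\le2^T<4a$ and $p=\lceil\log_2(16/\varepsilon)\rceil$. Translate the grid by $\sigma\in\{0,\dots,2^{T-1}-1\}^2$. Its nonempty intersections with the dyadic squares of side $2^t$ are the *cells of level $t$*. They form a tree with a single root at level $T$. Put

$$e(t):=\max(0,\,2t-T-p).$$

For $j\ne l$, let $t$ be the lowest level at which $j$ and $l$ share a cell. Let $B^\sigma_{jl}$ be the largest distance between their two cells of level $e(t)$. Then

$$B_{jl}\le B^\sigma_{jl}\le B_{jl}+4\cdot2^{2t-T-p}.$$

For random $\sigma$, a given level $t$ occurs with probability at most $B_{jl}/2^{t-1}$. Summing over $t$ gives

$$\mathbb E_\sigma B^\sigma_{jl}\le(1+\varepsilon)B_{jl}.\tag{3.1}$$

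A *state* of a cell $R$ of level $t$ is a set of $|R|$ facilities, together with a subcell of level $e(t)$ for each of them. For $t\ge1$ we have $e(t)\le t-1$, so the state sends each of its facilities to a child of $R$. A state of that child is *compatible* if it contains exactly the facilities sent there and refines their subcells.

Compatible families of states correspond bijectively to permutations. The cost with respect to $B^\sigma$ is a sum of functions of single states, since each pair of facilities can be charged to its lowest common cell.

Introduce a probability distribution on the states of each cell. Introduce one on the compatible pairs of each tree edge, and require the marginals to agree. Sampling from the root downwards shows that every feasible point is a convex combination of permutations. Since $B^\sigma\ge B$, the linear objective $L^\sigma_A$ of this program is at least $\mu^*(A)$ at every feasible point.

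Take the product of these programs over all $\sigma$. Add variables $s_{ik}\ge0$, and put

$$L_A:=\frac1{1+\varepsilon}\Big(\mathbb E_\sigma L_A^\sigma+\sum_{i,k}A_{ik}s_{ik}\Big).$$

To lift $\pi$, let $s_{ik}$ be the slack of (3.1) at $(\pi(i),\pi(k))$. Then $L_A(Y_\pi)=\operatorname{cost}_A(\pi)$, and the bound is at least $\mu^*(A)/(1+\varepsilon)$.

A cell of level $T-i$ has $|R|\le\min(n,16n/4^i)$. So it has at most $2^n4^{(i+p)|R|}\le2^{(2p+9)n}$ states. There are polynomially many cells and shifts. The total size is therefore $(1/\varepsilon)^{O(n)}$. □

## 4 THE LOWER BOUND on the SIZE

The Manhattan distance is the sum of a horizontal and a vertical part. The two coordinates of a facility interact only because no location may be used twice. We exploit this by holding most facilities in place, so that the others must occupy a prescribed pattern of holes. That pattern encodes a system of parity equations.

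### 4.1 The Minimal Face and Factorizations

The first lemma is standard [10, 15]. It follows from the projection onto the minimal face used in [23].

**Lemma 4.1** *For a relaxation of size $r$ there are matrices $R_\pi\succeq0$ of order $r+1$ with the following property. Whenever $\mu(A)\ge\tau$, there is $Z\succeq0$ with $\operatorname{cost}_A(\pi)-\tau=\operatorname{trace}ZR_\pi$ for all $\pi$.*

**Proof.** Let the columns of $V$ be a basis of the range of the barycenter of the $Y_\pi$. Then $Y_\pi=VR'_\pi V^T$ with $R'_\pi\succeq0$. The projected program, over $R'\succeq0$ with $VR'V^T\in\mathcal L$, is strictly feasible and has value at least $\tau$.

Its dual is therefore attained. Thus $L_A(VR'V^T)-\tau=\operatorname{trace}Z'R'+\zeta$ on the affine space, with $Z'\succeq0$ and $\zeta\ge0$. Take $R_\pi=R'_\pi\oplus1$ and $Z=Z'\oplus\zeta$, padded with zeros. □

For $z\in\{\pm1\}^\nu$ and $I\subseteq[\nu]$, write $z^I=\prod_{i\in I}z_i$. A *test of degree $k$* is a linear functional $\tilde{\mathbb E}$ on functions of $z$ such that

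$$\tilde{\mathbb E}1=1,\qquad|\tilde{\mathbb E}z^I|\le1\ \text{ for all }I,\qquad\tilde{\mathbb E}g^2\ge0\ \text{ whenever }\deg g<k.$$

Given tables $S=(S_1,\dots,S_\nu)$ with $S_i:[q]\to\{\pm1\}$, and pointers $\xi\in[q]^\nu$, put $S_\xi:=(S_i(\xi_i))_i$.

The next lemma is a rank bound for pattern matrices, of the kind proved in [15, 14]. We need a version that allows all but an exponentially small fraction of the pointer vectors to be missing, and we prove it directly.

**Lemma 4.2** *Let $F:\{\pm1\}^\nu\to[0,F_0]$ satisfy $\tilde{\mathbb E}F\le-1$ for a test of degree $k$. Let $\mathcal X\subseteq[q]^\nu$ have density $\alpha>0$. Suppose that*

$$F(S_\xi)=\operatorname{trace}Z(S)R(\xi)\qquad\text{for all }S\text{ and all }\xi\in\mathcal X,$$

*with positive semidefinite factors of order $r$. Then*

$$r\ge\frac{\sqrt\alpha\;q^{k/4}}{12F_0\,6^\nu}.$$

**Proof.** Restrict to the range of the average of the $R(\xi)$, and apply a congruence that makes this average the identity. Then $\|Z(S)\|_F\le\operatorname{trace}Z(S)\le F_0$, and the average of $\operatorname{trace}R(\xi)$ is at most $r$.

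We use the known inequality

$$\|(U-V)^2\|_F\le\|U^2-V^2\|_F\qquad(U,V\succeq0).\tag{4.1}$$

To see it, let $e$ be a unit eigenvector of $U-V$ with eigenvalue $\lambda$. Then $|e^T(U^2-V^2)e|=|\lambda|\,e^T(U+V)e\ge\lambda^2$. Now sum the squares over an eigenbasis.

*One table.* Let $Z\succeq0$ be any matrix function of one uniformly random table $S$. For $j\in[q]$ put

$$Z_\pm=\mathbb E[Z\mid S(j)=\pm1],\qquad V_0=\tfrac12(Z_+^{1/2}+Z_-^{1/2}),\qquad V_1=\tfrac12(Z_+^{1/2}-Z_-^{1/2}).$$

Let $W=[\,V_0\ \ q^{1/4}V_1\,]$ and $G_j=W^TW\succeq0$. With $g(z)=(1,q^{-1/4}z)^T$ we have

$$\mathbb E[Z\mid S(j)=z]=(g(z)\otimes I)^TG_j\,(g(z)\otimes I).\tag{4.2}$$

Since $V_0^2+V_1^2=\mathbb EZ$, inequality (4.1) gives

$$\|G_j\|_F=\|V_0^2+\sqrt q\,V_1^2\|_F\le\|\mathbb EZ\|_F+\tfrac12\sqrt q\,\|\mathbb E[S(j)Z]\|_F.$$

By Parseval's identity,

$$\frac1q\sum_j\|G_j\|_F^2\le2\,\mathbb E\|Z\|_F^2.\tag{4.3}$$

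*All tables.* Apply this construction to $S_1$, separately for each value of the other tables. The result is a positive semidefinite function of $S_2,\dots,S_\nu$, to which the construction applies again. Identity (4.2) is linear in $G_j$, so it survives the later conditional expectations.

After $\nu$ steps we have matrices $G_\xi\succeq0$ with

$$\mathbb E[Z\mid S_\xi=z]=(g(z)\otimes I)^TG_\xi\,(g(z)\otimes I),\qquad\mathbb E_{\xi\in[q]^\nu}\|G_\xi\|_F^2\le2^\nu F_0^2.$$

Here $g(z)$ now has the coordinates $q^{-|J|/4}z^J$, for $J\subseteq[\nu]$. By Markov's inequality, some $\xi\in\mathcal X$ satisfies both

$$\operatorname{trace}R(\xi)\le3r\qquad\text{and}\qquad\|G_\xi\|_F\le2\cdot2^{\nu/2}F_0/\sqrt\alpha.$$

Take the trace of each block of $G_\xi$ against $R(\xi)$. This yields $H\succeq0$ with $F(z)=g(z)^THg(z)$ and with operator norm $\|H\|\le6r2^{\nu/2}F_0/\sqrt\alpha$.

Let $g'$ retain the coordinates of $g$ with $|J|<k$. Then $\tilde{\mathbb E}(g'^THg')\ge0$. Moreover $\|g\|\le2^{\nu/2}$ and $\|g-g'\|\le2^{\nu/2}q^{-k/4}$, so

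$$|F-g'^THg'|\le2\|H\|\,2^\nu q^{-k/4}$$

at every point. A test is bounded by $2^\nu$ times the maximum norm. Hence $1\le2\|H\|4^\nu q^{-k/4}$, and the claim follows. □

We apply the lemma to the following known systems.

**Proposition 4.1** (Grigoriev [11], Schoenebeck [22]) *There are constants $\gamma>0$ and $\Delta\ge3$ such that, for every large $\nu$, there is a system of equations $z_iz_jz_k=\pm1$ in $\nu$ variables with the following properties.*

1. *Each variable occurs in at most $\Delta$ equations.*
2. *The number $f(z)$ of violated equations is at least $\gamma\nu$ for every $z$.*
3. *Some test of degree $\gamma\nu$ has $\tilde{\mathbb E}f=0$.*

In [22] the system is random, with $C\nu$ equations, and for large $C$ every $z$ violates a third of them. The low moments of the test lie in $\{0,\pm1\}$, and we set the others to zero. To obtain property 1, delete the equations that contain a variable occurring more than $\Delta$ times. For large $\Delta$, Markov's inequality shows that with probability at least $1/2$ this deletes at most a sixth of the equations.

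### 4.2 Holding Facilities in Place

An *energy* is a function

$$\pi\mapsto\text{const}+\sum_{i<k}W_{ik}\operatorname{dist}(\pi(i),\pi(k)),$$

whose symmetric *weights* $W_{ik}$ may have either sign. It is invariant under the eight symmetries of the square.

Adding the same number to all weights changes an energy by a constant, so the weights can always be made nonnegative. However, this increases the optimum and shrinks the relative gap. We must therefore keep the negative weights small.

Call a set of at most $n/100$ locations the *holes*. Let every other location be the *home* of one facility, called a *blocker*. A permutation is *settled* if all blockers are at home.

**Lemma 4.3** *Let $P\ge1$, $0<\eta\le1$ and $\delta=\eta^2/(160P)^2$. Suppose that $\delta a\ge1$ and that no hole lies within distance $2\delta a$ of a corner. Then there is an energy $\Phi$ with the following properties.*

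1. *It vanishes on settled permutations.*
2. *Its weights have absolute value at most $CP^{10}\eta^{-9}/n$.*
3. *For every energy $\Psi$ whose weights satisfy $\max_i\sum_k|W_{ik}|\le P$,*

$$\min_\pi(\Phi+\Psi)\ge\min_{\pi\text{ settled}}\Psi-\eta na.$$

**Proof.** Move the origin to the center of the grid, and put $g=x+y$, $h=x-y$. Let $g_i,h_i$ be the values at the home of blocker $i$. For locations $p_1,\dots,p_4$ define

$$\hat g(p)=\tfrac12\big(\operatorname{dist}(p,p_1)-\operatorname{dist}(p,p_3)\big),\qquad\hat h(p)=\tfrac12\big(\operatorname{dist}(p,p_2)-\operatorname{dist}(p,p_4)\big).$$

Number the corners so that $(\hat g,\hat h)=(g,h)$ when each $p_t$ is corner $t$. Put

$$\Phi_0=4(a-1)-\operatorname{dist}(p_1,p_3)-\operatorname{dist}(p_2,p_4),$$

$$\Phi_1=\sum_{\text{blockers }i}\big(g^2+h^2-2g_i\hat g-2h_i\hat h+g_i^2+h_i^2\big)(\pi(i)).$$

Let $s=\lfloor\delta a\rfloor$ and $\lambda=800P^2/\eta$. Independently for $t=1,\dots,4$, choose a random blocker whose home lies in the $s\times s$ square at corner $t$, and let $p_t$ be its position under $\pi$. Define

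$$\Phi'(\pi):=\lambda\,\mathbb E\,(n\Phi_0+\Phi_1/a).$$

*Weights.* We have $(g^2+h^2)(p)=\frac2a\sum_k\operatorname{dist}(p,\pi(k))+\text{const}$, where $k$ runs over all facilities. Hence $\Phi'$ is an energy. Its weights are at most $C\lambda(n/s^4+1/s^2+1/n)\le CP^{10}\eta^{-9}/n$ in absolute value.

On settled permutations $\Phi'$ is constant. There $\Phi_0\le8s$ and $|\Phi_1|\le8nas$, so the constant is at most $16\lambda ns\le\eta na/2$. Subtracting it from $\Phi'$ defines $\Phi$, and proves 1 and 2.

*Displacement.* Now let $\pi$ be arbitrary. Choose a symmetry $\sigma$ that minimizes $\sum_it_i^2$, where $t_i$ is the distance of $\sigma\pi(i)$ from the home of blocker $i$. We claim that, for all $p_1,\dots,p_4$,

$$na\Phi_0+\Phi_1\ge\frac1{400}\sum_it_i^2.\tag{4.4}$$

Move each of the pairs $p_1,p_3$ and $p_2,p_4$ outwards to a pair of opposite corners. The total movement is $\Phi_0$, and it changes $\Phi_1$ by at most $na\Phi_0$. So we may assume that $\Phi_0=0$, and then $\hat g,\hat h\in\{\pm g,\pm h\}$.

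Case 1: The two pairs lie on different diagonals. Then $(\hat g,\hat h)=(g,h)\circ\sigma'$ for a symmetry $\sigma'$. Thus $\Phi_1$ is twice the sum of the squared Euclidean displacements under $\sigma'\pi$. This is at least $\sum t_i^2$.

Case 2: They lie on the same diagonal, so $\hat h=\pm\hat g$. Let $e$ be the one of $g,h$ that differs from $\pm\hat g$. Completing the square gives

$$\Phi_1\ge\sum_ie(\pi(i))^2-2\Big|\sum_ig_ih_i\Big|.$$

At most $a(a/2+1)$ locations have $|e|<a/4$, so the first sum is at least $na^2/64$. The function $gh=x^2-y^2$ sums to zero over the grid and is at most $a^2/4$ in absolute value. As there are at most $n/100$ holes, the second term is at most $na^2/200$. Hence $\Phi_1\ge na^2/100$. Since $t_i\le2a$, this proves (4.4).

By the inequality of arithmetic and geometric means, $\lambda t_i^2/(400a)\ge2Pt_i-\eta a/2$. Therefore

$$\Phi(\pi)\ge2P\sum_it_i-\eta na.\tag{4.5}$$

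*Repair.* Replace $\pi$ by $\sigma\pi$. Suppose that a facility other than a blocker occupies the home of blocker $i_1$. Move it to $\pi(i_1)$. If this is the home of blocker $i_2$, move it on to $\pi(i_2)$, and so forth.

Since $\pi$ is injective, these chains are disjoint and end in distinct holes. Their total length is at most $\sum t_i$. Sending all blockers home now gives a settled permutation. The total movement is at most $2\sum t_i$, so $\Psi$ changes by at most $2P\sum t_i$. Together with (4.5), this proves 3. □

### 4.3 The Instances

Fix a system from Proposition 4.1 with $\nu=\lfloor c_1n\rfloor$, where $c_1$ is a small constant chosen below. Its incidence graph joins each equation $u$ to its three variables $v$. Every edge $e=uv$ of this graph becomes a facility. We intend the edges at an equation to share a row of the grid, and the edges at a variable to share a column.

**Types.** By König's theorem, the edges have a proper coloring $j(e)\in[\Delta]$. Color the vertices with boundedly many colors, so that distinct vertices within distance two get different colors. The *type* of a vertex consists of its own color and the colors of its neighbors, listed by edge color.

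The number $\Theta$ of possible types is a constant. Distinct vertices with a common neighbor have different types. The types of $u$ and $v$ determine $j(uv)$.

**Bands and holes.** Let $D$ be a large integer. A *label* is a type together with $\Delta$ words from $\{0,1\}^D$. There are $Q:=\Theta2^{D\Delta}$ labels, and we assume

$$a\ge Q^{15}.\tag{4.6}$$

Number the labels from 1 to $Q$, sorted by type, and put $w:=\lfloor a/(10Q+10)\rfloor$. Using the original coordinates, give label $i$ to the rows and to the columns in the *band* $[10iw,10iw+w)$.

Consider a location with row label $(\tau,\alpha_1,\dots,\alpha_\Delta)$ and column label $(\tau',\beta_1,\dots,\beta_\Delta)$. It is a *hole* if the following two conditions hold:

- $\tau$ and $\tau'$ are the types of $u$ and $v$ for some edge $uv$;
- for $j=j(uv)$, the words $\alpha_j$ and $\beta_j$ have Hamming distance at most $D/2$.

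There are no other holes. So there are at most $(Qw)^2\le n/100$ of them, all at distance at least $9w$ from the boundary.

**Pointers.** The holes must be numerous enough to hold $\Omega(n)$ facilities, and yet must force two pointers to be equal. We use a Hamming space variant of the dense graphs with large induced matchings of Alon, Moitra and Sudakov [2].

For large $D$, a greedy choice gives $q:=2^{\lfloor D/4\rfloor}$ codewords of length $\lfloor D/2\rfloor$ with mutual distances greater than $\sqrt D$. Independently for every edge $e$, choose $\alpha_e$ uniformly from $\{0,1\}^D$. Also choose $\delta_e$ uniformly among the words with weight in $[D/2-\sqrt D,\,D/2]$. By Chebyshev's inequality and symmetry, these are at least a third of all words.

For $t\in[q]$, obtain $\alpha_e(t)$ by adding codeword $t$ to $\alpha_e$, in the first $\lfloor D/2\rfloor$ positions where $\delta_e$ is zero. Put $\beta_e(t):=\alpha_e(t)+\delta_e$. All additions are modulo 2. The distance between $\alpha_e(t)$ and $\beta_e(t')$ is the weight of $\delta_e$ plus the distance between the two codewords. Hence

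$$\alpha_e(t)\text{ and }\beta_e(t')\text{ have distance at most }D/2\iff t=t'.\tag{4.7}$$

Given $\xi\in[q]^\nu$, we label the vertices as follows. The label of an equation $u$ has the type of $u$, and has $\alpha_e(\xi_v)$ in position $j(e)$ for each edge $e=uv$. The label of a variable $v$ is formed in the same way from the words $\beta_e(\xi_v)$. Unused positions are filled with independent uniform words, fixed once for all $\xi$. The label of $u$ determines the three pointers on which it depends.

Each vertex also receives an independent uniform offset in $\{0,\dots,w-1\}$. The label and the offset specify a row for each equation and a column for each variable. Place facility $uv$ in the row of $u$ and the column of $v$. By (4.7), this location is a hole. Call $\xi$ *good* if all these locations are distinct.

**Lemma 4.4** *If $c_1$ is small enough, the random choices can be fixed so that the good vectors have density at least $2^{-\Delta\nu}$.*

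**Proof.** It suffices to show that each fixed $\xi$ is good with at least this probability. Let $M=2^{D\Delta}w\ge ca$ be the number of rows of one type, and let $\nu'\le\Delta\nu/3$ be the number of equations.

The rows of the equations are independent and uniform within their types. Reveal them one at a time. At each step, at least half of the possible rows hold fewer than $2\nu'/M$ earlier equations. So with probability at least $2^{-\nu'}$, no row receives more than $2\nu'/M+1$ equations. Condition on such a choice of rows.

The words $\delta_e$ are independent of the rows. Hence the columns are independent, and each takes any given value with probability at most $3^\Delta/M$. Reveal them one at a time. The edges at a variable lie in different rows, because the types differ. Collisions with earlier facilities exclude at most $3\Delta(2\nu'/M+1)$ columns.

For small $c_1$ and large $a$, each step therefore succeeds with probability at least $1/2$. The overall probability is at least $2^{-\nu'-\nu}\ge2^{-\Delta\nu}$. □

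Fix such choices. Besides the edge facilities and the blockers, we add filler facilities to reach a total of $n$. For each good $\xi$, extend the placement above to a settled permutation $\pi_\xi$. It does not depend on any tables $S$.

**Lemma 4.5** *For all tables $S$ there is an energy $\Psi_S$ with the following properties.*

1. *$\Psi_S(\pi_\xi)=w\,f(S_\xi)$ for every good $\xi$.*
2. *$\Psi_S(\pi)\ge\gamma\nu w/\Delta$ for every settled $\pi$.*
3. *Its weights satisfy $\sum_k|W_{ik}|\le CQ^2$ and $W_{ik}\ge-CQ^2/n$.*

**Proof.** We first define $\Psi_S$ on settled permutations, where all edge facilities lie in holes. Designate one edge at every vertex, ignoring isolated variables. An equation $u$ contributes two kinds of terms.

- It contributes $w$, unless the row label of its designated edge is a label of $u$ whose three pointers select entries of $S$ that satisfy $u$.
- For each pair $e,e'$ of its edges, it contributes $\operatorname{dist}(\pi(e),\pi(e'))-(x(e')-x(e))$. Here $x(e)$ is the column of $\pi(e)$, and $e'$ is the edge whose variable has the later type.

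A variable $v$ contributes $w$, unless the column label of its designated edge is one of the $q$ labels of $v$. It also contributes the analogous pair terms, with rows and columns interchanged.

All terms are nonnegative. At $\pi_\xi$ only the violated equations contribute, each by $w$. This proves 1.

For 2, call a vertex *bad* if it contributes at least $w$. A pair term of $u$ is at least the vertical distance of the two facilities, and distinct bands are more than $w$ apart. So if $u$ is not bad, its edges have a common row label, and this label encodes a satisfying triple. Likewise, if $v$ is not bad, its edges have a common column label, which encodes a pointer $\xi_v$. Put $z_v=S_v(\xi_v)$ for these variables, and choose the others arbitrarily.

Suppose that neither $u$ nor any of its variables is bad. The three edges of $u$ lie in holes, so by (4.7) the pointers of $u$ agree with the $\xi_v$. Hence $z$ satisfies $u$. Since $f(z)\ge\gamma\nu$, there are at least $\gamma\nu/\Delta$ bad vertices. This proves 2.

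It remains to write the terms as an energy. Let $D_t(p)$ be the average distance from $p$ to the $w^2$ blockers with homes in $[0,w)\times[tw,tw+w)$. For a settled permutation and a hole $p=(x,y)$, we have

$$D_0(p)-D_{10Q+1}(p)=2y+\text{const},$$

$$D_{10i+1}(p)-D_{10i+2}(p)=2w\,[\text{the row label of }p\text{ exceeds }i]-w .$$

Thus $y$ is, up to a constant, a combination of the $D_t$ with bounded coefficients. So is $w$ times the indicator of any set of row labels. The same holds for columns.

Substituting these expressions defines the energy $\Psi_S$. The weights between edge facilities are nonnegative and have bounded row sums. The weight between an edge facility and a blocker is $O(1/w^2)=O(Q^2/n)$ in absolute value. This proves 3. □

### 4.4 Proof of the Lower Bound in Theorem 3.1

Since $w\ge a/(40Q)$, we can choose $\eta=c/Q$ with $\gamma\nu w/\Delta\ge3\eta na$. Apply Lemma 4.3 with $P=CQ^2$. Then $\delta$ has order $Q^{-6}$, so the hypotheses hold for large $Q$ by (4.6). The weights of $\Phi$ are $O(Q^{29}/n)$.

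Add $CQ^{29}/n$ to all weights of $\Phi+\Psi_S$, so that they become nonnegative. This gives a flow matrix $A_S$ and a constant $K_S$ with

$$\operatorname{cost}_{A_S}=K_S+\Phi+\Psi_S .$$

Its total flow is $O(Q^{29}n)$. By Lemmas 4.3 and 4.5,

$$K_S+2\eta na\le\mu^*(A_S)\le CQ^{29}na .$$

Hence there is a constant $0<c_2\le1$ such that every relaxation with gap at most $\varepsilon\le c_2Q^{-30}$ satisfies

$$\mu(A_S)\ge K_S+\eta na\qquad\text{for all }S.$$

Let such a relaxation have size $r$, and put $F:=f-\eta na/w$. For good $\xi$,

$$\operatorname{cost}_{A_S}(\pi_\xi)-K_S-\eta na=w\,F(S_\xi).$$

By Lemma 4.1, the matrix $F(S_\xi)$ has a positive semidefinite factorization of order $r+1$. We have $0\le F\le\Delta\nu$, and $\tilde{\mathbb E}F=-\eta na/w\le-1$ for large $n$. Lemmas 4.2 and 4.4 give

$$r+1\ge q^{\gamma\nu/4}\,C^{-\nu}.\tag{4.8}$$

Finally, given $1/n\le\varepsilon\le\varepsilon_0$, take the largest $D$ with $\varepsilon\le c_2Q^{-30}$. Then $Q^{30}\le n$, which is (4.6). If $\varepsilon_0$ is small enough, $D$ and $n$ are as large as required above. By the maximality of $D$,

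$$q\ge c\,(1/\varepsilon)^{1/(120\Delta)}.$$

After decreasing $\varepsilon_0$ once more, the factor $C^{-\nu}$ in (4.8) is absorbed. Since $\nu=\lfloor c_1n\rfloor$, we obtain $r\ge(1/\varepsilon)^{cn}$. □

## 5 CONCLUDING REMARKS

The triangle inequalities (1.2) leave the worst-case ratio on square grids at order $n^{1/4}$. The much smaller family in Proposition 2.2 reduces it to $O(\log n)$. This suggests trying the latter as cutting planes, especially for sparse flows.

Theorem 3.1 concerns small gaps, and we have made no attempt to obtain a realistic $\varepsilon_0$. Our results do not decide whether a relaxation of polynomial size can guarantee some constant ratio. The constant in the exponent of Theorem 3.1 is also open.

## A Notation

| Symbol | Meaning |
|---|---|
| $a,b,n$ | the sides of the grid, $a\ge b$, and $n=ab$ |
| $A,B$ | the flow matrix and the Manhattan distance matrix |
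| $\mu^*,\ \mu_{R3}$ | the optimum and the bound given by (1.1) |
| $\mu_P$ | the bound with (1.2), at the partial assignment $P$ |
| $d(i,k)$ | the relaxed distance between facilities $i$ and $k$ |
| $r(n,\varepsilon)$ | the least size of a relaxation with gap at most $\varepsilon$ |
| $\tilde{\mathbb E}$ | a test, Section 4.1 |
| $S_\xi$ | the entries of the tables $S$ selected by the pointers $\xi$ |
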